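\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}_{\mathrm h}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks
\begin{document}

\title{\huge The Minimax Regret--Violation Trade-off of Channel-Inversion Over-the-Air Learning with Delayed Gauss--Markov Channel Information}
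\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small regret and hard power violation can simultaneously be in over-the-air online federated learning, when each device commits to its update before the current channel is revealed and then sends it by channel inversion. We consider Gauss--Markov Rayleigh fading with correlation $\kappa\in(0,1)$, Gaussian noise, a fixed number of devices, a fixed dimension $d\ge2$, and convex Lipschitz losses chosen by an adversary that sees the current model. The violation over $T$ rounds must stay within a budget $V$ with a fixed probability in $[3/4,1)$. For every $V\le T^\nu$ with fixed $\nu<1$, and every comparator path length, we determine the minimax regret up to constant factors. With $V=0$ and the usual fixed-gain server, the minimax static regret is $\Theta(T)$ for $\kappa^2<1/2$, $\Theta(T/\sqrt{\ln T})$ for $\kappa^2=1/2$, and $\Theta(T^{3/2-\kappa^2}(\ln T)^{\kappa^2-1/2})$ for $\kappa^2>1/2$. With an arbitrary server it is $\Theta(T^{1-\kappa^2/2}(\ln T)^{\kappa^2/2})$. In this model, no algorithm combines $\mathcal O(\sqrt T)$ regret with $\mathcal O(T^\nu)$ violation for any $\nu<1$.
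\end{abstract}

\section{Introduction}

In over-the-air (OTA) federated learning (FL), devices invert their fading channels so that the wireless medium adds their model updates \cite{zhu}. An update takes time to compute, and it may have to be chosen before the channel that will carry it is known. If that channel turns out to be in a deep fade, inverting it exceeds the power limit.

Wang, Liu, Liang, and Dong \cite{comudo} formulated this as an online problem with \textit{hard} constraint violation, in which power saved in one round cannot offset an excess in another. Their algorithm, COMUDO, comes with bounds of $\mathcal O(T^{(1+\max\{\mu,\omega\})/2})$ on dynamic regret and $\mathcal O(T^\nu)$ on violation. The exponents $\mu$, $\omega$, and $\nu$ describe the growth of the benchmark's path length, the accumulated noise, and the accumulated change in the power constraints.

That violation bound is sublinear only if the channel settles down. The Gauss--Markov Rayleigh channel on which \cite{comudo} evaluates COMUDO never does, and it also lacks the lower bound on the gain assumed in the analysis. It has remained open whether sublinear regret and sublinear violation are compatible on this channel, and at what rates.

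In this work, we answer the question up to constant factors. There are three difficulties. 1)~Channel inversion has infinite expected power under Rayleigh fading, so expected-power arguments give nothing. 2)~A lower bound must cover devices that remember their data, cooperate, and choose when to transmit. 3)~An optimal algorithm relies on rare and temporally correlated channel peaks, which the adversary also observes.

Our contributions, for the model of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item We prove a regret lower bound for all algorithms that meet a violation budget with a fixed probability of at least $3/4$. Take budget $T^\nu$ with $\nu<1$, path length $T^\mu$, and the fixed-gain server of \cite{comudo}. Then the regret exponent is at least the smaller of $1$ and
\[
\tfrac{1+\mu}{2}+(1-\nu)\min\{\tfrac12,\,1-\kappa^2\}.
\]
In particular, the exponent benefits from the delayed channel state only when $\kappa^2>1/2$.

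\item For an arbitrary server, we prove the same bound with $\min\{\frac12,1-\kappa^2\}$ replaced by $(1-\kappa^2)/2$.

\item We give a closed-form algorithm, Stale-channel Opportunistic Model Updating (SOMU), that attains both bounds, including all logarithmic factors. Its devices use only their own delayed gradients and channel gains. Unlike COMUDO, it does not project local models onto the comparator set.
\end{itemize}

The lower bounds concern adaptive losses and comparator sets that do not depend on the algorithm. Remark~\ref{rem:model} compares this setting with that of \cite{comudo}.

\section{Related Work}

\subsection{Over-the-Air Learning}

Cao and Ba\c{s}ar \cite{cao} obtained $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ soft violation of fixed constraints using current channel information. Delayed channels and hard power constraints were added in \cite{comudo}, which is the closest work and gives no lower bound. Jha, Mayekar, and Tyagi \cite{jha} proved lower bounds for stochastic optimization over a Gaussian channel. Their channel does not fade, and each gradient is encoded separately under an average power limit. Here the usable signal energy must itself be derived from the violation budget, and the encoders have memory.

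\subsection{Transmission with Outdated Channel Information}

The failure of full channel inversion under Rayleigh fading is classical \cite{gv}. Scheduling from delayed one-bit feedback was analyzed in \cite{niu}, and rate selection from the conditional outage probability in \cite{bae}. We likewise use the conditional law of the gain and favor strong past observations. Those works measure rate and outage, and do not give regret bounds. The exponent $1/(1-\kappa^2)$ that appears when a rare event is followed by a correlated typical one is familiar from reverse hypercontractivity \cite{mossel}. We use a direct estimate that also tracks the signal amplitude.

\subsection{Constrained Online Optimization}

Without a noisy link, the optimal regret for path length $L=\mathcal O(T)$ is $\Theta(\sqrt{T(1+L)})$ \cite{zink,ader}. Also, $\mathcal O(\sqrt T)$ static regret against an always-feasible point is compatible with $\tilde{\mathcal O}(\sqrt T)$ hard violation of adversarial constraints \cite{sinha}. Recent lower bounds address noisy constraint values \cite{agg} and compressed communication \cite{yang}. Others address budgets on switching \cite{chen} or movement \cite{gwang,patel}.

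Our adversary combines the orthogonal gradients of \cite{abernethy} with blocks, as in \cite{chen,gwang}, and epochs, as in \cite{ader}. Switching and movement bounds do not apply directly, because our server can move in every round without using any transmit power.

\section{Online Over-the-Air Federated Learning}
\label{sec:model}

\subsection{OTA FL with Delayed Channel Information}

There are $N\ge1$ devices and the model has dimension $d\ge2$. The channel of device $n$ follows
\begin{align}
\mathbf h_t^n=\kappa\mathbf h_{t-1}^n+\mathbf r_t^n,\qquad 0<\kappa<1,\label{eq:gm}
\end{align}
where the vectors $\mathbf h_0^n\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\mathbf r_t^n\sim\mathcal{CN}(\mathbf 0,(1-\kappa^2)\mathbf I)$ are all independent. The \textit{delayed gain} $\gamma_t^n[i]\triangleq|h_{t-1}^n[i]|^2$ is exponential with mean $1$. Round $t=1,\dots,T$ has four steps.
\begin{enumerate}
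\item Each device commits to a vector $\bv_t^n\in\mathbb R^d$.
\item The channel $\mathbf h_t^n$ is revealed. The device sends $v_t^n[i]/h_t^n[i]$ on subchannel $i$, using power
\begin{align}
P_t^n=\sum_{i=1}^d\frac{v_t^n[i]^2}{|h_t^n[i]|^2}.\label{eq:power}
\end{align}
The real part of the received signal is $\mathbf y_t=\bv_t+\mathbf z_t$, where $\bv_t\triangleq\sum_n\bv_t^n$ and $\mathbf z_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent noise with $\sigma>0$.
\item The server broadcasts a global model $\xh_t\in\mathbb R^d$.
\item An adversary, who sees everything so far and may randomize, picks convex $1$-Lipschitz losses $f_t^n:\mathbb R^d\to\mathbb R$. Device $n$ receives a subgradient $\nabla f_t^n(\xh_t)$.
\end{enumerate}

Let $\F_t$ be the entire history through round $t$, with the algorithm's random seed included in $\F_0$. Our lower bounds allow each $\bv_t^n$ to be any $\F_{t-1}$-measurable vector.

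A \textit{fixed-gain server} starts at $\xh_0=\mathbf 0$ and sets
\begin{align}
\xh_t=\xh_{t-1}+\frac{\mathbf y_t}{N\lambda},\label{eq:fixed}
\end{align}
where the algorithm designer chooses $\lambda>0$, possibly depending on $T$. This is the system of \cite{comudo}, with local models $\x_t^n=\xh_{t-1}+\bv_t^n/\lambda$. A \textit{general server} may take $\xh_t$ to be any function of $\mathbf y_1,\dots,\mathbf y_t$, the channels through round $t$, and the seed.

\subsection{Minimax Problem Formulation}

Let $f_t=\frac1N\sum_nf_t^n$ and $\mathcal X=[-1,1]^d$. Let $\mathcal U_L$ be the set of sequences $(\bu_t)$ in $\mathcal X$ with $\sum_{t\ge2}\|\bu_t-\bu_{t-1}\|\le L$. For a power limit $P>0$, define
\begin{align*}
\Reg_L(T)&=\sum_{t=1}^Tf_t(\xh_t)-\min_{(\bu_t)\in\mathcal U_L}\sum_{t=1}^Tf_t(\bu_t),\\
\Vio(T)&=\frac1N\sum_{t=1}^T\sum_{n=1}^N[P_t^n-P]_+.
\end{align*}
The case $L=0$ is static regret.

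Any nonzero transmission has infinite expected violation, so we constrain the violation in probability. Fix $\delta\in(0,1/4]$. An algorithm is \textit{$V$-admissible} if $\Pb(\Vio(T)>V)\le\delta$ against every adversary. We study
\[
\mathcal R_\star(T,L,V)=\inf_{V\text{-admissible}}\ \sup_{\text{adversary}}\E\,\Reg_L(T),
\]
where $\star\in\{\fix,\gen\}$ indicates a fixed-gain or general server.

Throughout, $\nu\in[0,1)$ is fixed, $0\le V\le T^\nu$, and $L\ge0$. Algorithms know all these parameters. The positive constants $c,C$ may change from line to line and depend only on $N,d,P,\sigma,\kappa,\delta,\nu$. We assume that $T$ exceeds such a constant.

\begin{remark}\label{rem:model}
As in \cite{comudo}, a device cannot revise its update after Step~1. Our lower bounds do not cover devices that truncate it after seeing $\mathbf h_t^n$. We depart from the analysis in \cite{comudo} in three ways.

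First, we use Gaussian noise and the fading model \eqref{eq:gm} of its experiments. On this channel, its constraint variation measure is at least $\frac{\lambda^2}{2N}\sum_{t\ge2}\sum_n\big||h_t^n[1]|^{-2}-|h_{t-1}^n[1]|^{-2}\big|$, as one sees by varying the first coordinate over $[-1,1]$. For $\lambda\ge1$, this grows at least linearly. Corollary~\ref{cor:floor} adds a floor on the gain.

Second, the dynamic benchmark of \cite{comudo} is confined to within $\sqrt P\max_i|h_t^n[i]|/\lambda$ of the learner's own model $\xh_t$. Silent devices with $\lambda=T$ therefore have $\mathcal O(1)$ expected regret against it, and no growing lower bound is possible. We use the standard set $\mathcal U_L$. Our regret dominates that of \cite{comudo} whenever its benchmark has path length at most $L$.

Third, we do not require $\x_t^n\in\mathcal X$. This only strengthens the lower bounds. The upper bounds do use this freedom.
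\end{remark}

\section{Stale-Channel Opportunistic Model Updating (SOMU)}

\subsection{Preliminaries}

Define
\begin{gather}
\beta=\frac{\kappa^2}{1-\kappa^2},\quad W=1+V,\quad \ell=\ln(3+V),\quad U=\frac W\ell,\notag\\
a=\frac{1+\ln\ell}{\sqrt{\ln T}},\qquad \tau=(1-\kappa^2)\ln\frac{Ta^2}{U}.\label{eq:par}
\end{gather}
Then $U\ge c$, $a\le1$, $\tau=\Theta(\ln T)$, and $Ue^{(1+\beta)\tau}=Ta^2$. Our results are expressed through the \textit{effective numbers of rounds}
\begin{align}
K_\fix=U\!\int_0^\tau\! e^{(\beta-1)\gamma}d\gamma,\quad K_\gen=Ue^{\beta\tau}=Ta^2e^{-\tau}.\label{eq:K}
\end{align}
These satisfy $c\le K_\fix\le K_\gen\le T^{1-c}$. Restricting the integral to $[\tau-1,\tau]$, and multiplying the two expressions for $K_\gen$, gives
\begin{align}
Ue^{(\beta-1)\tau}\le CK_\fix,\qquad K_\gen\le Ca\sqrt{TK_\fix}.\label{eq:Krel}
\end{align}

We first price one transmission on one subchannel. For an amplitude $v$, a delayed gain $\gamma$, and a threshold $p$, let
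\[
q_p(v,\gamma)=\E\Big[\min\Big\{\Big[\frac{v^2}{|h_t|^2}-p\Big]_+,W\Big\}\,\Big|\,|h_{t-1}|^2=\gamma\Big].
\]
By the Markov property and rotational symmetry, $q_p(v,\gamma_t)$ is also the corresponding expectation given $\F_{t-1}$ when $v$ is $\F_{t-1}$-measurable.

\begin{lemma}\label{lm:price}
Let $p\in\{P,P/(2d)\}$ and $r_0(\gamma)=\max\{1,\kappa\sqrt\gamma/2\}$. For all $v$ and $\gamma\ge0$,
\begin{align}
q_p(v,\gamma)\le Cv^2e^{-\beta\gamma}\big(\ell+e^{C|v|\sqrt\gamma}\big).\label{eq:qup}
\end{align}
There are constants $c_1>0$ and $\beta'\in(0,\beta)$ such that, if $|v|\le\sqrt p\,r_0(\gamma)$,
\begin{align}
q_p(v,\gamma)\ge cv^2e^{-\beta\gamma}\big(\ell+e^{c_1|v|\sqrt\gamma}\big),\label{eq:qlow}
\end{align}
and otherwise
\begin{align}
q_p(v,\gamma)\ge ce^{-\beta'\gamma}.\label{eq:qbig}
\end{align}
\end{lemma}

\textit{Proof:} Let $F(r)$ be the conditional probability that $|h_t|<r$. Then
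\begin{align}
q_p(v,\gamma)=\int_0^WF\big(|v|/\sqrt{p+y}\big)\,dy.\label{eq:qint}
\end{align}
After a rotation, the conditional density of $h_t$ at $\xi\in\mathbb C$ is
\[
\frac{e^{-\beta\gamma}}{\pi(1-\kappa^2)}\exp\Big(\frac{2\kappa\sqrt\gamma\,\Re\xi-|\xi|^2}{1-\kappa^2}\Big).
\]
Hence $F(r)\le Cr^2e^{-\beta\gamma+Cr\sqrt\gamma}$. Insert this into \eqref{eq:qint} and use $e^{\theta x}\le1+\theta e^x$ with $\theta=\sqrt{p/(p+y)}\in(0,1]$. Since $\int_0^W(p+y)^{-1}dy=\Theta(\ell)$ and $\int_0^\infty(p+y)^{-3/2}dy\le C$, we obtain \eqref{eq:qup}.

Now let $r\le r_0(\gamma)$. On the disc with center $3r/4$ and radius $r/4$, we have $|\xi|\le r$ and
\[
2\kappa\sqrt\gamma\,\Re\xi-|\xi|^2\ge\kappa\sqrt\gamma\,r-r^2\ge\tfrac12\kappa\sqrt\gamma\,r-1.
\]
Thus $F(r)\ge cr^2e^{-\beta\gamma+cr\sqrt\gamma}$. If $|v|\le\sqrt p\,r_0(\gamma)$, this applies throughout \eqref{eq:qint}. Integration over $[0,W]$ yields the first term of \eqref{eq:qlow}, and integration over $[0,1]$ yields the second. Averaging the two bounds proves \eqref{eq:qlow}.

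Finally, $q_p$ is nondecreasing in $|v|$. At $|v|=\sqrt p\,r_0(\gamma)$, we have $v^2\ge p$ and $|v|\sqrt\gamma\ge\kappa\sqrt p\,\gamma/2$. The second term of \eqref{eq:qlow} then gives \eqref{eq:qbig}.\done

Roughly, amplitude $v$ costs $v^2e^{-\beta\gamma}$, while delayed gains above $\gamma$ have probability $e^{-\gamma}$. We will see that a general server is limited by the total received \textit{energy}. A fixed-gain server absorbs noise in every round and is limited by the total received \textit{amplitude}. By the Cauchy--Schwarz inequality, the latter is governed by $\int e^{\beta\gamma}e^{-\gamma}d\gamma$. This integral diverges exactly when $\kappa^2\ge1/2$.

\subsection{Amplitude Profiles}

SOMU weights each transmitted entry by a function of its delayed gain. For a small constant $\epsilon>0$, let
\begin{align*}
\phi_\fix(\gamma)&=\frac{\epsilon U}{\sqrt{TK_\fix}}\,e^{\beta\gamma}\,\one\{\gamma\le\tau\},\\
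\phi_\gen(\gamma)&=\epsilon a\,\one\{\tau-1\le\gamma\le\tau\}.
\end{align*}
Let $\Gamma$ be exponential with mean $1$. Write $\bar\phi_\star=\E\phi_\star(\Gamma)$, $\rho_\fix=1$, and $\rho_\gen=\Pb(\phi_\gen(\Gamma)>0)=(e-1)e^{-\tau}$. We drop the subscript from $\phi,\bar\phi,\rho,K$ when an argument covers both servers.

\begin{lemma}\label{lm:adm}
For a sufficiently small constant $\epsilon$, every algorithm with $|v_t^n[i]|\le2\phi(\gamma_t^n[i])$ for all $t,n,i$ is $V$-admissible. Moreover,
\begin{align}
\E\phi(\Gamma)^2\le\rho,\qquad \bar\phi^{\,2}\ge\epsilon^2\rho K/T.\label{eq:snr}
\end{align}
\end{lemma}

\textit{Proof:} The constants in this proof do not depend on $\epsilon$. By \eqref{eq:K} and \eqref{eq:Krel}, both profiles satisfy
\[
\phi\le C\epsilon a,\qquad \E\big[\phi(\Gamma)^2e^{-\beta\Gamma}\big]\le C\epsilon^2U/T.
\]
For small $\epsilon$ we have $\phi\le1$, which gives the first part of \eqref{eq:snr}. The second follows from $\bar\phi_\fix=\epsilon\sqrt{K_\fix/T}$ and $\bar\phi_\gen=\epsilon a\rho_\gen$.

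Both profiles vanish above $\tau$, so $\phi(\gamma)\sqrt\gamma\le C\epsilon(1+\ln\ell)$. For small $\epsilon$, the factor $e^{C|v|\sqrt\gamma}$ in \eqref{eq:qup} is therefore at most $e\ell$. Let
\[
Y=\sum_{t,n,i}\min\Big\{\Big[\frac{v_t^n[i]^2}{|h_t^n[i]|^2}-\frac P{2d}\Big]_+,W\Big\}.
\]
Then $\E Y\le C\epsilon^2\ell U=C\epsilon^2W$.

Suppose $\Vio(T)>V$. At least one pair $(t,n)$ has $P_t^n>P$. Before truncation at $W$, the terms of each such pair sum to at least $[P_t^n-P]_++P/2$. Hence $Y\ge\min\{NV+P/2,W\}\ge cW$. By Markov's inequality, this has probability at most $C\epsilon^2\le\delta$.\done

From now on, $\epsilon$ is fixed and absorbed into the constants.

\subsection{SOMU Algorithm}

Suppose $1+L\le K$, and set
\[
B=\lceil T/K\rceil,\qquad \eta=\sqrt{(1+L)/K},\qquad \lambda=B\bar\phi/\eta.
\]
Divide time into frames of $2B$ rounds. Device $n$ forms
\[
\bG_t^n=\nabla f_t^n(\xh_t)+\chi(\xh_t),
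\]
where $\chi(x)=\operatorname{sgn}(x)\one\{|x|>1\}$ acts entry-wise. The added term is the gradient of a distance penalty, a standard substitute for projection \cite{co}. Let $\bar\bG_k^n$ be the average of $\bG_t^n$ over frame $k$, with $\bar\bG_0^n=\mathbf 0$.

\begin{algorithm}[t]
\caption{SOMU, round $t$ of frame $k$ (with $\xh_0=\mathbf 0$)}
\label{alg}
\begin{algorithmic}[1]
\STATE In the first half of the frame, each device sets $\bv_t^n=\mathbf 0$.
\STATE In the second half, it sets $v_t^n[i]=-\phi(\gamma_t^n[i])\,\bar G_{k-1}^n[i]$.
\STATE A fixed-gain server sets $\psi_t[i]=1$. A general server sets $\psi_t[i]=\one\{\phi(\gamma_t^n[i])>0\text{ for some }n\}$.
\STATE The server broadcasts $\xh_t=\xh_{t-1}+\boldsymbol\psi_t\circ\mathbf y_t/(N\lambda)$, where $\circ$ is the entry-wise product.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the updates. The silent half-frame lets the channel decorrelate from the gradients it is about to carry. The general server ignores a subchannel whenever the delayed gains show that no device is using it. Since $|G_t^n[i]|\le2$, SOMU is $V$-admissible by Lemma~\ref{lm:adm}.

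\section{Performance Bounds}

\subsection{Bounding the Signal of Any Algorithm}

The next lemma converts a violation budget into limits on received energy and amplitude. Its constants are uniform over algorithms and adversaries.

\begin{lemma}\label{lm:budget}
Let $\A=\{\Vio(T)\le V\}$ and $\E_\A[\,\cdot\,]=\E[\one_\A\,\cdot\,]$. Every algorithm satisfies
\[
\E_\A\sum_{t=1}^T\|\bv_t\|^2\le CK_\gen,\qquad
\E_\A\sum_{t=1}^T\|\bv_t\|\le C\sqrt{TK_\fix}.
\]
\end{lemma}

\textit{Proof:} Since $N$ and $d$ are fixed, it suffices to treat one pair $(n,i)$. Write $v_t,h_t,\gamma_t$ for its scalar variables. Let $o_t=[v_t^2/|h_t|^2-P]_+$ and $q_t=q_P(v_t,\gamma_t)$.

On $\A$ we have $\sum_to_t\le NV$. The event $\mathcal B_t=\{\sum_{j<t}o_j\le NV\}$ thus contains $\A$, and it belongs to $\F_{t-1}$. Therefore
\begin{align}
\E_\A\sum_tq_t\le\E\sum_t\one_{\mathcal B_t}\min\{o_t,W\}\le NV+W\le CW.\label{eq:sumq}
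\end{align}
We split the rounds into three random sets.

\textit{1) Large amplitudes.} Let $\mathcal T_1=\{t:|v_t|>\sqrt P\,r_0(\gamma_t)\}$, and define $\tau'$ by $e^{(1+\beta')\tau'}=T/W$. By \eqref{eq:qbig},
\[
\one\{t\in\mathcal T_1\}\le Ce^{\beta'\tau'}q_t+\one\{\gamma_t>\tau'\}.
\]
With \eqref{eq:sumq}, this gives $\E_\A|\mathcal T_1|\le CW(T/W)^\theta$, where $\theta=\beta'/(1+\beta')<\kappa^2$. Since $v_t^2\le|h_t|^2(P+o_t)$, on $\A$ we have
\begin{align*}
\sum_{t\in\mathcal T_1}v_t^2&\le2\ln T\,(P|\mathcal T_1|+NV)\\
&\quad+(P+NV)\sum_t\big[|h_t|^2-2\ln T\big]_+.
\end{align*}
The last sum has expectation $1/T$. Hence
\[
\E_\A\sum_{t\in\mathcal T_1}v_t^2\le CW(T/W)^\theta\ln T\le CK_\gen.
\]
The last step uses $K_\gen\ge cW(T/W)^{\kappa^2}/\ln T$ and $T/W\ge T^{1-\nu}/2$. On $\mathcal T_1$ we also have $|v_t|\le v_t^2/\sqrt P$, so the amplitude bound follows from \eqref{eq:Krel}.

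\textit{2) Amplitudes paid for by the budget.} Let $\mathcal T_2$ contain the rounds outside $\mathcal T_1$ with $\gamma_t\le\tau$ or $e^{c_1|v_t|\sqrt{\gamma_t}}\ge\ell e^{\beta(\gamma_t-\tau)}$. For these rounds, \eqref{eq:qlow} gives
\[
v_t^2\le C(q_t/\ell)\,e^{\beta\min\{\gamma_t,\tau\}}.
\]
By \eqref{eq:sumq}, $\E_\A\sum_{\mathcal T_2}v_t^2\le CUe^{\beta\tau}=CK_\gen$. By the Cauchy--Schwarz inequality,
\[
\E_\A\sum_{t\in\mathcal T_2}|v_t|\le C\sqrt{TU\,\E e^{\beta\min\{\Gamma,\tau\}}}\le C\sqrt{TK_\fix},
\]
because $U\E e^{\beta\min\{\Gamma,\tau\}}=K_\fix+Ue^{(\beta-1)\tau}\le CK_\fix$.

\textit{3) Rare channel peaks.} Each round in the remaining set $\mathcal T_3$ has $\gamma_t>\tau$ and $c_1|v_t|\sqrt{\gamma_t}<\ln\ell+\beta(\gamma_t-\tau)$. As $\tau\ge c\ln T$, it follows that $|v_t|\le Ca(1+\gamma_t-\tau)$. Integrating against the exponential density gives
\[
\E\sum_{t\in\mathcal T_3}|v_t|^j\le CTa^je^{-\tau},\qquad j=1,2.
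\]
For $j=2$ this is $CK_\gen$. For $j=1$ it is $CK_\gen/a\le C\sqrt{TK_\fix}$ by \eqref{eq:Krel}.\done

\subsection{Bounding the Regret from Below}

Our adversary hides a fresh random sign in each block of rounds. With sufficiently more than $K$ blocks, Lemma~\ref{lm:budget} leaves too little signal for the global model to follow the signs.

\begin{theorem}\label{thm:low}
In the model of Section~\ref{sec:model}, for $\star\in\{\fix,\gen\}$,
\[
\mathcal R_\star(T,L,V)\ge cT\min\Big\{1,\sqrt{(1+L)/K_\star}\Big\}.
\]
The bound holds even with linear losses common to all devices.
\end{theorem}

\textit{Proof:} Fix a $V$-admissible algorithm and a large constant $\Lambda\ge1$, chosen below. Let
\[
Q=\min\{1+\lfloor L/2\rfloor,\lceil K\rceil\},\quad J=\lceil\Lambda K/Q\rceil,\quad M=QJ.
\]
Then $\Lambda K\le M\le C\Lambda K$, so $M\le T$ for large $T$. Use $Q$ epochs, each with $J$ blocks of $S=\lfloor T/M\rfloor$ rounds. Note that $MS\ge T/2$. Losses after round $MS$ are zero.

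At the start of block $k$, the adversary selects, by a fixed rule, a unit vector $\bw_k$ orthogonal to the sum of the previous gradients in the current epoch. This is possible since $d\ge2$. It also draws a fresh uniform sign $s_k$. For $t$ in the block, it plays
\[
f_t^n(\x)=I_t\,s_k\langle\bw_k,\x\rangle,\qquad I_t=\one\{s_k\langle\bw_k,\xh_t\rangle\ge0\}.
\]

The learner's loss is always nonnegative. Let $m_k$ be the sum of $I_t$ over block $k$. By orthogonality, the gradient sum of an epoch has norm $(\sum_km_k^2)^{1/2}\ge J^{-1/2}\sum_km_k$, with $k$ ranging over that epoch. In each epoch, take as comparator a unit vector opposite to this gradient sum. The resulting sequence lies in $\mathcal X$ and has path length at most $2(Q-1)\le L$. Thus, on every sample path,
\begin{align}
\Reg_L(T)\ge J^{-1/2}\sum_{t\le MS}I_t.\label{eq:count}
\end{align}
We will choose $\Lambda$ so that
\begin{align}
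\frac1{MS}\sum_{t\le MS}\Pb(I_t=1)\ge\frac18.\label{eq:eighth}
\end{align}
Since $1/J=Q/M\ge c\min\{1,(1+L)/K\}/\Lambda$, the theorem then follows from \eqref{eq:count}.

\textit{Fixed-gain server.} Let block $k$ start after round $t_0$, and let $A_k$ be the sum of $\|\bv_t\|$ over the block. For $t$ in the block, define
\[
Z_t=N\lambda\langle\bw_k,\xh_{t_0}\rangle+\sum_{j=t_0+1}^t\langle\bw_k,\mathbf z_j\rangle.
\]
By \eqref{eq:fixed}, $|N\lambda\langle\bw_k,\xh_t\rangle-Z_t|\le A_k$. Put $b=\sigma\sqrt S/16$. Then $I_t=1$ whenever $s_kZ_t\ge b$ and $A_k\le b$.

The variable $Z_t$ is independent of $s_k$. Given $\F_{t_0}$, it is Gaussian with variance $\sigma^2(t-t_0)$. Bounding its density gives
\[
\Pb(s_kZ_t\ge b)=\frac12\Pb(|Z_t|\ge b)\ge\frac12-\frac b{\sigma\sqrt{2\pi(t-t_0)}}.
\]
The average of the right side over the block is at least $\frac12-\frac1{16}$. By Lemma~\ref{lm:budget} and Markov's inequality,
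\[
\frac1M\sum_k\Pb(A_k>b)\le\delta+\frac{C\sqrt{TK}}{M\sqrt S}\le\frac14+\frac C{\sqrt\Lambda}.
\]
For large $\Lambda$ this is at most $\frac14+\frac1{16}$, which proves \eqref{eq:eighth}.

\textit{General server.} By Lemma~\ref{lm:budget}, there is $\mathcal E=CK$, independent of $\Lambda$, such that $\Pb(\sum_t\|\bv_t\|^2>\mathcal E)\le\frac14+\frac1{16}$. Modify the algorithm by silencing all devices from the first round in which the running sum would exceed $\mathcal E$. This is allowed because $\bv_t$ is $\F_{t-1}$-measurable. With the same randomness, the two runs differ with probability at most $\frac14+\frac1{16}$.

Consider block $k$ of the modified run. Let $\Pb_k$ be the joint law of the preceding history, $s_k$, and the channels and received signals in the block. Let $\Pb_k^0$ be the corresponding law when the devices are silent throughout that block. Under $\Pb_k^0$, the pair $(\bw_k,\xh_t)$ is independent of $s_k$, so $\Pb_k^0(I_t=1)\ge\frac12$.

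Given the preceding history, $s_k$, and the channels, each $\bv_t$ is determined by the earlier received signals. The chain rule for relative entropy therefore gives
\[
D(\Pb_k\,\|\,\Pb_k^0)=\frac1{2\sigma^2}\,\E\sum_{t\text{ in block }k}\|\bv_t\|^2.
\]
These divergences sum to at most $\mathcal E/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, the average of $\Pb(I_t=1)$ in the modified run is at least $\frac12-\sqrt{\mathcal E/(4\sigma^2M)}$. For large $\Lambda$ this is at least $\frac12-\frac1{16}$. Returning to the original run proves \eqref{eq:eighth}.\done

\subsection{Bounding the Regret of SOMU}

We show that SOMU makes one gradient step with bounded noise variance per frame. Let $m=\lceil T/(2B)\rceil\le CK$. For the analysis, continue the run to the end of frame $m+1$ with zero losses and a constant comparator. Let $\bX_k=\xh_{2Bk}$, $\mathcal H_k=\F_{2Bk}$, and $\bar\bG_k=\frac1N\sum_n\bar\bG_k^n$.

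\begin{lemma}\label{lm:frame}
For $0\le k\le m$, we have $\bX_{k+1}=\bX_k-\eta(\bar\bG_k+\be_k)$, where
\[
\E\|\be_k\|^2\le C,\qquad \E\big\|\E[\be_k|\mathcal H_k]\big\|^2\le T^{-4}.
\]
Also, $\E\|\xh_t-\bX_k\|\le C\eta$ for every $t$ in frame $k\ge1$.
\end{lemma}

\textit{Proof:} Since $\boldsymbol\psi_t\circ\bv_t=\bv_t$, the recursion holds with
\[
e_k[i]=\frac1N\sum_n\zeta_k^n[i]\,\bar G_k^n[i]-\frac1{NB\bar\phi}\sum_t\psi_t[i]z_t[i],
\]
where $t$ ranges over frame $k+1$. Here $\zeta_k^n[i]$ is the sum of $(\phi(\gamma_t^n[i])-\bar\phi)/(B\bar\phi)$ over the second half of that frame.

We use Gebelein's inequality \cite{geb} in its Gaussian vector form. For a scalar channel following \eqref{eq:gm} and any centered square-integrable function $H$, it states that
\[
\big\|\E[H(h_{t+j})\,|\,h_t]\big\|_{L^2}\le\kappa^j\|H(h_t)\|_{L^2}.
\]
By \eqref{eq:snr}, the covariance of the weights $\phi(\gamma_t^n[i])$ at lag $j$ is thus at most $\kappa^j\rho$, and $B\bar\phi^{\,2}\ge c\rho$. Hence $\E\zeta_k^n[i]^2\le CB\rho/(B\bar\phi)^2\le C$. The noise sum is a martingale sum with $\E\psi_t[i]\le N\rho$. Its variance is at most $2BN\rho\sigma^2\le C(B\bar\phi)^2$. This proves $\E\|\be_k\|^2\le C$.

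Given $\mathcal H_k$, the noise sum has mean zero and $\bar\bG_k^n$ is known. Every channel appearing in $\zeta_k^n[i]$ is at least $B$ rounds in the future. Therefore
\[
\big\|\E[\be_k|\mathcal H_k]\big\|_{L^2}\le C\kappa^B\sqrt\rho/\bar\phi\le C\kappa^B\sqrt B\le T^{-2},
\]
since $B\ge T^c$. Finally, over any part of a frame, the signal moves the model by at most $CB\bar\phi/\lambda=C\eta$ in expectation. The noise moves it by at most $C\sqrt{B\rho}/\lambda\le C\eta$ in expectation.\done

The iterates are unbounded, so the usual squared distance does not control the cost of a moving comparator. We use a potential that is uniformly Lipschitz in the comparator. Let $\varsigma(x)=\int_0^x\min\{1,[2-|y|]_+\}\,dy$ and
\[
\Phi(\x,\bu)=\sum_{i=1}^d\Big(\tfrac12x_i^2+\tfrac12[|x_i|-1]_+^2-u_i\varsigma(x_i)\Big).
\]
Gradients of $\Phi$ are taken in $\x$.

\begin{lemma}\label{lm:pot}
For $\bu\in\mathcal X$, we have $-C\le\Phi(\x,\bu)\le\|\x\|^2+C$. The gradient $\nabla\Phi$ is $3$-Lipschitz in $\x$, and both $\Phi$ and $\nabla\Phi$ are $C$-Lipschitz in $\bu$. If $\|\mathbf g\|\le1$, then
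\begin{align}
\langle\mathbf g,\x-\bu\rangle\le\langle\mathbf g+\chi(\x),\nabla\Phi(\x,\bu)\rangle.\label{eq:pot}
\end{align}
\end{lemma}

\textit{Proof:} The first claims hold because $|\varsigma|\le3/2$, $0\le\varsigma'\le1$, and $\varsigma'$ is $1$-Lipschitz. We check \eqref{eq:pot} entry by entry. If $|x_i|\le1$, the two sides agree. If $x_i>1$, then
\[
\partial_i\Phi-(x_i-u_i)=(x_i-1)+u_i(1-\varsigma'(x_i))\ge0.
\]
Also $x_i-u_i\ge0$ and $g_i+1\ge0$. Thus $(g_i+1)\partial_i\Phi\ge(g_i+1)(x_i-u_i)\ge g_i(x_i-u_i)$. The case $x_i<-1$ is symmetric.\done

\begin{theorem}\label{thm:up}
In the model of Section~\ref{sec:model}, for $\star\in\{\fix,\gen\}$,
\[
\mathcal R_\star(T,L,V)\le CT\min\Big\{1,\sqrt{(1+L)/K_\star}\Big\}.
\]
When $1+L\le K_\star$, SOMU attains this bound.
\end{theorem}

\textit{Proof:} If $1+L>K$, use silent devices and \eqref{eq:fixed} with $\lambda=\sqrt T$. There is no violation and $\E\|\xh_t\|\le C$, so the expected regret is at most $CT$.

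Otherwise, run SOMU. Take any $(\bu_t)\in\mathcal U_L$, and let $\bar\bu_k$ be its first value in frame $k$. By convexity, \eqref{eq:pot}, and the Lipschitz properties of $\nabla\Phi$,
\begin{align}
\sum_t[f_t(\xh_t)-f_t(\bu_t)]&\le2B\sum_{k=1}^m\langle\bar\bG_k,\nabla\Phi(\bX_k,\bar\bu_k)\rangle\notag\\
&\quad+C\Delta+CBL,\label{eq:up1}
\end{align}
where $\Delta=\sum_{k\le m}\sum_{t\text{ in frame }k}\|\xh_t-\bX_k\|$. Smoothness of $\Phi$ gives
\begin{align*}
&\eta\langle\bar\bG_k+\be_k,\nabla\Phi(\bX_k,\bar\bu_k)\rangle\\
&\quad\le\Phi(\bX_k,\bar\bu_k)-\Phi(\bX_{k+1},\bar\bu_k)+\tfrac32\eta^2\|\bar\bG_k+\be_k\|^2.
\end{align*}
Summing over $k$ and using Lemma~\ref{lm:pot}, we obtain
\begin{align}
&\sum_k\langle\bar\bG_k+\be_k,\nabla\Phi(\bX_k,\bar\bu_k)\rangle\notag\\
&\quad\le\frac{\|\bX_1\|^2+C(1+L)}\eta+C\eta\sum_k(1+\|\be_k\|^2).\label{eq:up2}
\end{align}

The comparator may depend on the errors $\be_k$, so we remove them with an auxiliary sequence, following \cite{nem}. Let $\tilde\be_k=\varsigma'(\bX_k)\circ\be_k$ and $\tilde\bu_1=\mathbf 0$. Let $\tilde\bu_{k+1}$ be the projection of $\tilde\bu_k+\eta\tilde\be_k$ onto $\mathcal X$. Since projection is nonexpansive,
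\[
2\eta\langle\tilde\be_k,\bar\bu_k-\tilde\bu_k\rangle\le\|\tilde\bu_k-\bar\bu_k\|^2-\|\tilde\bu_{k+1}-\bar\bu_k\|^2+\eta^2\|\be_k\|^2.
\]
The differences of squared distances sum to at most $C(1+L)$, as in \cite{zink}. Moreover,
\[
\langle\be_k,\nabla\Phi(\bX_k,\tilde\bu_k)-\nabla\Phi(\bX_k,\bar\bu_k)\rangle=\langle\tilde\be_k,\bar\bu_k-\tilde\bu_k\rangle.
\]
With $\Xi=-\sum_k\langle\be_k,\nabla\Phi(\bX_k,\tilde\bu_k)\rangle$, it follows that
\begin{align}
&-\sum_k\langle\be_k,\nabla\Phi(\bX_k,\bar\bu_k)\rangle\notag\\
&\qquad\le\Xi+\frac{C(1+L)}\eta+\frac\eta2\sum_k\|\be_k\|^2.\label{eq:up3}
\end{align}

Add \eqref{eq:up2} and \eqref{eq:up3}, and insert the sum into \eqref{eq:up1}. The resulting bound does not involve the comparator, so it bounds $\Reg_L(T)$.

By Lemma~\ref{lm:frame}, the $\mathcal H_k$-measurable vector $\nabla\Phi(\bX_k,\tilde\bu_k)$ has $L^2$ norm at most $CT$. Hence $|\E\Xi|\le m\cdot CT\cdot T^{-2}\le C$. The same lemma gives $\E\|\bX_1\|^2\le C$ and $\E\Delta\le CBm\eta$. Since $\eta\le1$, $m\le CK$, and $B\le2T/K$,
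\[
\E\,\Reg_L(T)\le CB\Big(\frac{1+L}\eta+\eta K\Big)\le CT\sqrt{\frac{1+L}K}.
\]
This proves the theorem.\done

\subsection{The Regret--Violation Trade-off}

Theorems~\ref{thm:low} and~\ref{thm:up} together give
\begin{align}
\mathcal R_\star(T,L,V)=\Theta\Big(T\min\Big\{1,\sqrt{(1+L)/K_\star}\Big\}\Big).\label{eq:main}
\end{align}
Evaluating \eqref{eq:K}, we have $K_\gen=U(Ta^2/U)^{\kappa^2}$ and
\[
K_\fix=\begin{cases}\Theta(U),&\kappa^2<1/2,\\ \Theta(U\ln T),&\kappa^2=1/2,\\ \Theta\big(U(Ta^2/U)^{2\kappa^2-1}\big),&\kappa^2>1/2.\end{cases}
\]
The next two corollaries follow by substitution.

\begin{corollary}
\textit{Static regret with zero violation budget:}
\begin{align*}
\mathcal R_\gen(T,0,0)&=\Theta\big(T^{1-\kappa^2/2}(\ln T)^{\kappa^2/2}\big),\\
\mathcal R_\fix(T,0,0)&=\begin{cases}\Theta(T),&\kappa^2<\frac12,\\ \Theta(T/\sqrt{\ln T}),&\kappa^2=\frac12,\\ \Theta\big(T^{\frac32-\kappa^2}(\ln T)^{\kappa^2-\frac12}\big),&\kappa^2>\frac12.\end{cases}
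\end{align*}
\end{corollary}

\begin{corollary}\label{cor:exp}
\textit{Dynamic regret with a polynomial budget:} Let $L=T^\mu$ and $V=T^\nu$, with $\mu,\nu\in[0,1)$. Up to logarithmic factors, $\mathcal R_\star=T^{\min\{1,\alpha_\star\}}$, where
\begin{align*}
\alpha_\fix&=\tfrac{1+\mu}2+(1-\nu)\min\{\tfrac12,1-\kappa^2\},\\
\alpha_\gen&=\tfrac{1+\mu}2+\tfrac12(1-\nu)(1-\kappa^2).
\end{align*}
\end{corollary}

\begin{remark}
Corollary~\ref{cor:exp} shows how far rates of the form given in \cite{comudo} extend to our setting. Let $\mu,\nu,\omega\in[0,1)$. With a fixed-gain server, regret $\tilde{\mathcal O}(T^{(1+\max\{\mu,\omega\})/2})$ and violation $T^\nu$ are attainable together if and only if
\[
\omega\ge\mu+(1-\nu)\min\{1,2-2\kappa^2\}.
\]
The error-free rate $T^{(1+\mu)/2}$ is unattainable with any server. At the value $\kappa=0.997$ simulated in \cite{comudo}, however, the static exponents for $V=0$ are only about $0.506$ (fixed-gain) and $0.503$ (general). These are asymptotic exponents, and the constants depend on $\kappa$.
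\end{remark}

Finally, we quantify the effect of a lower bound on the channel gain.

\begin{corollary}\label{cor:floor}
\textit{Channels with a floor:} Replace $|h_t^n[i]|$ in \eqref{eq:power} by $\max\{|h_t^n[i]|,h_{\mathrm{LB}}\}$, where $h_{\mathrm{LB}}=T^{-\iota}$ for a fixed $\iota>0$. Then \eqref{eq:main} holds up to logarithmic factors with $K_\star+Th_{\mathrm{LB}}^2$ in place of $K_\star$. The constants may also depend on $\iota$.
\end{corollary}

\textit{Proof:} In Lemma~\ref{lm:budget}, the rounds with $|v_t|\le\sqrt{P+1}\,h_{\mathrm{LB}}$ contribute at most $CTh_{\mathrm{LB}}^2$ energy and $CTh_{\mathrm{LB}}$ amplitude. For the other rounds, the floor leaves the integrand of \eqref{eq:qint} unchanged on $[0,1]$. Thus \eqref{eq:qbig} still holds, as does \eqref{eq:qlow} with $\ell$ replaced by $1$. The proof of Lemma~\ref{lm:budget} then applies to these rounds with $\ell=1$ in \eqref{eq:par}, which changes $K_\star$ by logarithmic factors. The proof of Theorem~\ref{thm:low} needs only the resulting signal bounds and $c\le K\le T^{1-c}$. This gives the lower bound.

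The floor can only reduce power, so SOMU remains admissible. If $Th_{\mathrm{LB}}^2>K_\star$, use instead the fixed-gain server with the constant profile $\phi=h_{\mathrm{LB}}\sqrt{P/(4d)}$. It never violates the power limit, and it satisfies \eqref{eq:snr} up to a constant with $\rho=1$ and $K=Th_{\mathrm{LB}}^2$. The proof of Theorem~\ref{thm:up} then gives the upper bound.\done

Thus a floor leaves the exponents unchanged as long as $h_{\mathrm{LB}}\le\sqrt{K_\star/T}$. As $\iota\downarrow0$, approaching the constant floor assumed in \cite{comudo}, the exponent returns to $(1+\mu)/2$.

\section{Conclusions}

We have determined, up to constant factors, the minimax regret of channel-inversion OTA FL with delayed Gauss--Markov channel information, for all hard violation budgets up to $T^\nu$ with fixed $\nu<1$. The budget limits both the energy and the amplitude that can reach the server. Energy determines what the best server can learn. Amplitude determines what the usual fixed-gain server can learn, and produces a phase transition at $\kappa^2=1/2$. Ignoring idle subchannels is enough to attain the better rate. Our results do not determine the optimal rates against oblivious losses, or the dependence of the constants on $N$, $d$, and $\kappa$.

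\end{document}
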